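# THE ENDPOINTS OF THE SHORTH

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the number of observations in a sample of size $n$ that are an endpoint of the shortest $\alpha$-fraction for some $\alpha$ in a fixed interval $[\alpha_0,\alpha_1]\subset(0,1)$. Suppose that the density is unimodal, and is positive with a continuous nonzero derivative near the ends of the corresponding population intervals. We show that

$$\log D_n/\log n\to\theta\quad\text{in probability},$$

where $\theta$ is a universal constant with $0.885<\theta<0.943$. It is given by a variational formula in the survival exponents of Brownian pursuit. The same exponents determine how often individual observations recur as endpoints.

*Key words and phrases.* Shorth, empirical concentration function, cube root asymptotics, Brownian pursuit, persistence exponent, multifractal spectrum.

**1. Introduction.** The shortest $\alpha$-fraction of a sample appears as a location procedure in Andrews et al. (1972). Its position converges only at rate $n^{-1/3}$ [Kim and Pollard (1990)]. Grübel (1988) showed that its length $\hat H_n(\alpha)$, as a process in $\alpha\in[\alpha_0,\alpha_1]$, is asymptotically Gaussian at rate $n^{-1/2}$. For the symmetric densities he considered, it has the same limit as the difference of the two symmetric order statistics enclosing a fraction $\alpha$ of the data.

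As $\alpha$ varies, these order statistics run through about $(\alpha_1-\alpha_0)n$ observations. How many observations do the ends of the shortest fraction run through? Equivalently, on how many observations does the whole function $\hat H_n$ locally depend?

For unimodal densities satisfying the smoothness condition (1) below, the answer is a vanishing proportion. The number is $n^{\theta+o_P(1)}$, where $\theta<1$ depends neither on the density nor on the range of $\alpha$. We also find the exponent of the number of observations used at least $n^a$ times, and that of the largest multiplicity. One consequence is that a positive weighted average of the lengths has a gradient of size $n^{-1/3+o_P(1)}$ with respect to the data. For the corresponding average of order statistic differences the size is $n^{-1/2}$.

Grübel's theorem has been extended to minimum volume sets [Einmahl and Mason (1992), Polonik (1997)] and to the shorth plot [Einmahl, Gantner and Sawitzki (2010)]. That theory does not resolve individual observations, and we know of no earlier bound of the form $D_n=o_P(n)$. Our exponents come from the pursuit problem of Bramson and Griffeath (1991), extended to a noninteger number of pursuers. The closest probabilistic work is that of Mallein and Miłoś (2018) on Brownian motion above a typical Brownian wall. Here atypical walls decide the answer; see Section 4.2. We obtain an exact formula and numerical bounds for $\theta$, but no closed form.

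The results are stated in Section 2 and proved in Section 3. Section 4 gives consequences and discusses related ideas and the scope of the assumptions.

**2. Notation and the results.** Consider independent observations $X_1,X_2,\dots$ with distribution function $F$ and density $f$, and fix $0<\alpha_0<\alpha_1<1$. Unimodal will mean nondecreasing to the left of some point and nonincreasing to its right. We assume:

$$
(1)\qquad
\begin{aligned}
&f\text{ is unimodal, and for each }\alpha\in[\alpha_0,\alpha_1]\text{ there are }x(\alpha)<y(\alpha)\text{ with}\\
&F(y(\alpha))-F(x(\alpha))=\alpha,\qquad f(x(\alpha))=f(y(\alpha))>0,\\
&f\text{ of class }C^1\text{ near both points, and }f'(x(\alpha))>0>f'(y(\alpha)).
\end{aligned}
$$

Symmetry is not required. Grübel's conditions imply (1) if the derivative in them is continuous. Normal and Cauchy densities satisfy (1), as do gamma densities with shape parameter greater than 1.

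Call the integers $k=\lceil n\alpha\rceil$, $\alpha\in[\alpha_0,\alpha_1]$, *levels*, and take $n$ so large that all levels exceed 1. In terms of the order statistics,

$$\hat H_n(\alpha)=\min\{X_{j:n}-X_{i:n}:\ j-i+1=\lceil n\alpha\rceil\}.$$

Almost surely each level has a unique minimizing pair $(i,j)$, which we call *optimal*. Let $M_i$ be the number of optimal pairs containing the index $i$, and put

$$D_n(a)=\#\{i:M_i\ge n^a\},\qquad D_n=D_n(0).$$

We write $Y_n=n^{\gamma+o_P(1)}$ if $\log Y_n/\log n\to\gamma$ in probability.

Let $B$ and $W$ be independent standard Brownian motions and set

$$p_t=P\big(B(s)-W(s)\ge-1\text{ for }0\le s\le t\ \big|\ W\big).$$

The first theorem provides the exponents that we need.

THEOREM 1. *For every $q\ge0$ the finite limit*

$$\xi(q)=-\lim_{t\to\infty}\frac{\log Ep_t^q}{\log t}$$

*exists. The function $\xi$ is continuous, concave and nondecreasing, and*

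$$q-\frac{q}{4(1-q)}\le\xi(q)\le\frac q{1+q},\qquad 0<q<1.$$

For integer $q$, $Ep_t^q$ is the probability that a Brownian prey escapes, up to time $t$, from $q$ independent pursuers which start at distance 1 on the same side of it. It is known that

$$(2)\qquad \xi(1)=\tfrac12,\qquad \xi(2)=\tfrac34,\qquad \xi(4)\ge1.$$

The first value follows from the reflection principle. The second is the exit time exponent $\pi/(2\varphi)$ of a planar wedge of angle $\varphi=2\pi/3$ [Spitzer (1958)]. The inequality holds because four pursuers have finite expected capture time [Ratzkin and Treibergs (2009), Theorem 1].

Define the convex function

$$\tau(q)=1+\tfrac23\big(q-2\xi(q)\big)$$

and put

$$\theta=\inf_{q>0}\tau(q),\qquad d(a)=\inf_{q>0}\{\tau(q)-aq\},\qquad \mu=\inf_{q>0}\frac{\tau(q)}q.$$

Our main results are the next two theorems.

THEOREM 2. *Under* (1), $D_n=n^{\theta+o_P(1)}$. *Moreover,*

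$$0.885<\frac{4\sqrt2}3-1\le\theta\le\frac{2\sqrt2}3<0.943.$$

THEOREM 3. *Under* (1) *the following hold.*

(i) *For $0\le a<\mu$ we have $d(a)>0$ and $D_n(a)=n^{d(a)+o_P(1)}$.*

(ii) $\max_iM_i=n^{\mu+o_P(1)}$, *and* $\frac13\le\mu\le\frac7{12}$.

(iii) $\sum_iM_i^2=n^{4/3+o_P(1)}$.

**3. Proofs.**

3.1. We first describe the idea informally. The ends of a shortest fraction fluctuate over $N\approx n^{2/3}$ ranks. On this scale the order statistics near the two ends resemble independent Brownian paths. A pair $(i,j)$ is optimal when the right path, seen from $j$, stays above the left path, seen from $i$, in both directions. Given the left path, the index $i$ therefore has about $N$ trials, each with success probability about $p_Np_N'$, where $p_N'$ is an independent copy of $p_N$. The $q$th moment of $Np_Np_N'$ is about $N^{q-2\xi(q)}$, which explains $\tau$. The trials are strongly dependent, and we shall control this by dividing $[0,N]$ into finitely many scales.

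We begin by showing that certain drifts do not affect the exponents. Let $A(t,K)$ be the set of continuous paths $z$ with

$$z(s)-z(0)\ge-1+Kst^{-1/2},\qquad 0\le s\le t,$$

and let $p_t(K)=P(B-W\in A(t,K)\mid W)$. Thus $p_t=p_t(0)$. Since Wiener measure has full support, $p_t(K)>0$.

Let $h(0)=0$ and $\|h\|^2=\int_0^th'(s)^2ds<\infty$. The Cameron–Martin formula and Hölder's inequality give, for nonnegative functionals $\Phi$ of the path on $[0,t]$ and $r>1$,

$$(3)\qquad E\Phi(W)\le\big[E\Phi(W+h)^r\big]^{1/r}\exp\Big(\frac{\|h\|^2}{2(r-1)}\Big).$$

For this device in persistence problems see Aurzada and Dereich (2013).

LEMMA 4. *For any measurable functions $\phi_t:[0,1]\to[0,1]$, the upper and lower limits of $\log E\phi_t(p_t(K))/\log t$ as $t\to\infty$ do not depend on $K\in\mathbb R$.*

PROOF. Take $h(s)=(K'-K)st^{-1/2}$ in (3). This gives $E\phi_t(p_t(K))\le C[E\phi_t(p_t(K'))]^{1/r}$ with $C$ independent of $t$. Pass to the limit, let $r\downarrow1$, and interchange $K$ and $K'$. □

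3.2. For $R>1$ put $T_0=0$ and $T_l=R+\dots+R^l$. The $l$th rescaled piece of a path $z$ is

$$z^{(l)}(s)=R^{-(l-1)/2}z(T_{l-1}+R^{l-1}s),\qquad 0\le s\le R.$$

The condition $z^{(l)}\in A(R,K)$ says that

$$z(T_{l-1}+v)-z(T_{l-1})\ge-R^{(l-1)/2}+KvR^{-l/2},\qquad 0\le v\le R^l.$$

Suppose that this holds for $l=1,\dots,L$, that $K\ge2$, and that $z(0)=0$. Adding the inequalities gives

$$z(T_{l-1}+v)\ge-1+(K-1)\sum_{1\le m<l}R^{m/2}+KvR^{-l/2}.$$

Since $R^{m/2}\ge R^mR^{-L/2}$ for $m\le L$, it follows that

$$(4)\qquad z(u)\ge-1+\sum_{l\ge1:\,T_l\le u}R^{l/2}+(K-2)uR^{-L/2},\qquad 0\le u\le T_L.$$

Different pieces involve nonoverlapping increments. Taking $K=2$ and $L=\lceil\log t/\log R\rceil$, we obtain

$$(5)\qquad p_t\ge p^{(1)}\cdots p^{(L)},$$

where the factors are independent copies of $p_R(2)$.

PROOF OF THEOREM 1. Put $\xi_R(q)=-\log Ep_R(2)^q/\log R$. By (5),

$$\limsup_{t\to\infty}\frac{-\log Ep_t^q}{\log t}\le\xi_R(q)<\infty\qquad\text{for every }R>1.$$

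By Lemma 4, the lower limit of $\xi_R(q)$ as $R\to\infty$ equals the lower limit of the quotient on the left. Hence $\xi(q)$ exists, and Lemma 4 gives $\xi_R(q)\to\xi(q)$. Each $\xi_R$ is concave, nondecreasing and zero at 0, so the same is true of $\xi$. Continuity at 0 will follow from the upper bound.

For that bound we use the reverse hypercontractive inequality of Borell (1982). If $Y,Y'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, and $0<q<r<1$ satisfy $\rho^2\le(1-r)/(1-q)$, then

$$\|E(\phi(Y)\mid Y')\|_q\ge\|\phi(Y)\|_r\qquad\text{for }\phi\ge0.$$

Apply this to the normalized increments of $(B-W)/\sqrt2$ and $-W$ on a dyadic grid in $[0,t]$, with $\rho^2=\frac12$ and $r=(1+q)/2$. Let $\phi$ be the indicator that $B-W\ge-1$ on the grid. Refining the grid gives $Ep_t^q\ge(Ep_t)^{2q/(1+q)}$, so $\xi(q)\le q/(1+q)$.

For the lower bound use (3) with $\Phi=p_t^q$, $r=1/q$ and $h(s)=\sqrt2(\sqrt{1+s}-1)$. As $\|h\|^2=\frac12\log(1+t)$,

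$$Ep_t^q\le P(A)^q(1+t)^{q/(4(1-q))}.$$

Here $A$ is the event that the Brownian motion $Y=(B-W+1)/\sqrt2+1$ satisfies $Y(s)\ge\sqrt{1+s}$ on $[0,t]$.

It remains to check the classical square root boundary estimate $P(A)=O(1/t)$. The martingale $Y(s)^2-1-s$, stopped when $Y$ first passes below $\sqrt{1+s}$, is nonnegative. At time $t$ it is at least $3(1+t)$ on $A\cap\{Y(t)\ge2\sqrt{1+t}\}$. Increasing events of a Brownian path are positively correlated [the FKG inequality; see Mallein and Miłoś (2018), Fact 2.1]. For $t\ge1$ this intersection therefore has probability at least $cP(A)$, with $c>0$ fixed. Thus $3c(1+t)P(A)\le Y(0)^2-1$. □

We can now verify the numerical assertions. Concavity gives $\xi(q)\le q/2$, hence $\tau(q)\ge1$, for $q\ge1$. On $(0,1)$ the function $q-2q/(1+q)$ has minimum $2\sqrt2-3$, so $\theta\ge4\sqrt2/3-1$. The lower bound for $\xi$ at $q=1-2^{-1/2}$ gives $\theta\le2\sqrt2/3$.

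By (2), $\tau(1)=1$, $\tau(2)=\frac43$ and $\mu\le\tau(4)/4\le\frac7{12}$. Also $\tau(q)\ge q/3$, by convexity for $q\ge2$ and because $\theta>\frac23$ for $q\le2$. Thus $\mu\ge\frac13$. Finally, $d$ is concave and nonincreasing, with $d(0)=\theta>0$ and $d(\mu)\ge0$. It is therefore positive and right continuous on $[0,\mu)$.

LEMMA 5. *Suppose that $\beta>0$ and $\xi(q_0)<\beta q_0$ for some $q_0>0$. Put $I(\beta)=\sup_{q\ge0}\{\xi(q)-\beta q\}$. Then, for every $K$,*

$$\liminf_{t\to\infty}\frac{\log P(p_t(K)\ge t^{-\beta})}{\log t}\ge-I(\beta).$$

PROOF. By Lemma 4 we may take $K=0$. Choose $\beta'<\beta$ with $\xi(q_0)<\beta'q_0$, and fix $R$. For large $t$, (5) bounds the probability from below by $P(\sum_{l\le L}\log p^{(l)}\ge-\beta'L\log R)$.

Cramér's theorem, in the form proved by Cerf and Petit (2011), states that for independent identically distributed real variables $Y_l$ and every $x$,

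$$L^{-1}\log P(Y_1+\dots+Y_L\ge Lx)\to-\sup_{q\ge0}\{qx-\log Ee^{qY_1}\}.$$

The lower limit in the lemma is consequently at least $-\sup_{q\ge0}\{\xi_R(q)-\beta'q\}$.

For large $R$ we have $\xi_R(q_0)<\beta'q_0$, so by concavity the supremum can be restricted to $[0,q_0]$. There $\xi_R\to\xi$ uniformly, because these functions are monotone and the limit is continuous. Letting $R\to\infty$ gives the bound $-I(\beta)-(\beta-\beta')q_0$. Now let $\beta'\uparrow\beta$. □

3.3. We turn to the sample. For a fixed integer $L\ge2$ put

$$R=\lfloor n^{2/(3L)}\rfloor,\qquad N=R^L\sim n^{2/3},\qquad \lambda=(\log n)^2.$$

From now on $n$ is large, and $c,C$ denote positive constants which do not depend on $n$ or on the indices of order statistics.

Let $Q=F^{-1}$, $g=Q'=1/(f\circ Q)$ and $\sigma(\alpha)=F(x(\alpha))$. By (1), $[x(\alpha),y(\alpha)]$ is, up to a null set, an upper level set of $f$, and it is the unique shortest closed interval of probability $\alpha$. We have

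$$g(\sigma(\alpha))=g(\sigma(\alpha)+\alpha),\qquad g'(\sigma(\alpha))<0<g'(\sigma(\alpha)+\alpha).$$

Uniqueness and the implicit function theorem show that $\sigma$ is $C^1$, with $-1<\sigma'<0$. We can thus choose disjoint compact intervals $J_-,J_+\subset(0,1)$ whose interiors contain the ranges of $\sigma(\alpha)$ and $\sigma(\alpha)+\alpha$, respectively, such that $g$ is positive and $C^1$ near both, with $g'\le-c$ on $J_-$ and $g'\ge c$ on $J_+$.

Write $X_{i:n}=Q(U_{i:n})$, with uniform order statistics $U_{i:n}$. We may construct these together with a two-sided Brownian motion $W$, depending on $n$, so that the following hold on an event $\Omega_n$ with $P(\Omega_n)\to1$:

$$(6)\qquad \max_i|nU_{i:n}-i-W(i)+(i/n)W(n)|\le C\log n;$$

$$(7)\qquad |W(s)-W(t)|\le C\sqrt{(1+|s-t|)\log n},\qquad 0\le s,t\le n;$$

$$(8)\qquad [i-cn,i+cn]\subset nJ_-\ \text{ and }\ [j-cn,j+cn]\subset nJ_+\quad\text{for all optimal }(i,j).$$

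Here (6) is the strong approximation of the uniform quantile process [Csörgő and Révész (1978), Theorem 1], and (7) follows from Gaussian tail bounds.

For (8), consider any sequence of levels with $k/n\to\alpha$. By the Glivenko–Cantelli theorem, the $F$-probabilities of the shortest empirical intervals tend to $\alpha$, and the upper limit of their lengths is at most $y(\alpha)-x(\alpha)$. The intervals therefore stay bounded, and by uniqueness they converge to $[x(\alpha),y(\alpha)]$. Hence $(i/n,j/n)\to(\sigma(\alpha),\sigma(\alpha)+\alpha)$. Compactness of $[\alpha_0,\alpha_1]$ gives (8).

Put

$$W_i(u)=W(i+u)-W(i),\qquad Z_{ij}=W_j-W_i.$$

The next lemma gives a necessary condition for optimality, and a sufficient condition for lying close to an optimal pair.

LEMMA 6. *There are constants $K_0,c_0>0$ such that the following hold on $\Omega_n$ for large $n$.*

(a) *If $(i,j)$ is optimal, then*

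$$(9)\qquad Z_{ij}(u)\ge-\lambda(1+|u|N^{-1/2})$$

*for all real $|u|\le N$. Further, $j$ belongs to a nonrandom interval $\Lambda_i\subset nJ_+$ of at most $\lambda N/2$ integers. Likewise $i$ belongs to such an interval in $nJ_-$ determined by $j$.*

(b) *Let $\alpha$ lie in the middle third of $[\alpha_0,\alpha_1]$, and let $|i-n\sigma(\alpha)|\le N$ and $|j-n(\sigma(\alpha)+\alpha)|\le N$. Suppose that*

$$(10)\qquad Z_{ij}(u)\ge\lambda+K_0|u|N^{-1/2}-c_0u^2N^{-3/2},\qquad R\le|u|\le\lambda N.$$

*Then $j-i+1$ is a level, and its optimal pair is $(i+u,j+u)$ for some $|u|<R$.*

PROOF. By (6) and (7), $e_i=nU_{i:n}-i=O(\sqrt{n\log n})$. Taylor's formula gives, uniformly for $i\in nJ_\pm$,

$$nX_{i:n}=nQ(i/n)+g(i/n)e_i+O(\log n).$$

If $i$ and $i+u$ lie in the same interval $nJ_\pm$, then (6) and the Lipschitz continuity of $g$ yield

$$n(X_{i+u:n}-X_{i:n})=\int_0^ug\Big(\frac{i+v}n\Big)dv+g(i/n)W_i(u)+O\Big(\log n+|u|\sqrt{\frac{\log n}n}\Big).$$

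For $i\in nJ_-$ and $j\in nJ_+$, call an integer $u$ admissible if $i+u\in nJ_-$ and $j+u\in nJ_+$. Define

$$V(u)=\frac n{g(i/n)}\big[(X_{j+u:n}-X_{i+u:n})-(X_{j:n}-X_{i:n})\big],\qquad \delta=\frac{g(j/n)}{g(i/n)}-1.$$

Subtracting the expansions at $j$ and at $i$ and using the signs of $g'$, we get for admissible $u$

$$(11)\qquad V(u)=Z_{ij}(u)+\delta\big(u+W_j(u)\big)+\kappa u^2N^{-3/2}+O\big(\log n+|u|N^{-1/2}\big),$$

where $\kappa=\kappa(i,j,u)\in[c,C]$. By (7), the term containing $\delta$ is at most $C|\delta|(|u|+\log n)$ in absolute value.

(a) By (8), all integers $|u|\le N$ are admissible, and optimality gives $V(u)\ge0$. Choose $u=\pm N$ with sign opposite to that of $\delta$. Since $|W_j(u)|\le N/2$, (7) and (11) imply

$$|\delta|\le C\sqrt{(\log n)/N}.$$

Inserting this in (11) proves (9), with (7) covering noninteger $u$. Since $|g'|\ge c$, the bound on $\delta$ confines either index, given the other, to an interval of length $Cn\sqrt{(\log n)/N}=o(\lambda N)$.

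(b) We have $j-i=n\alpha+O(N)$, so $j-i+1$ is a level. Also $|\delta|\le CN/n\le CN^{-1/2}$. For suitable $K_0$ and $c_0$, (11) gives

$$V(u)\ge Z_{ij}(u)-C\log n-K_0|u|N^{-1/2}+c_0u^2N^{-3/2}.$$

By (10) this is positive for $R\le|u|\le\lambda N$. For $|u|>\lambda N$ the last term is at least $c_0\lambda|u|N^{-1/2}$, while the others are $O(|u|N^{-1/2})$ by (7). So $V(u)>0$ for every admissible $|u|\ge R$. By (8), the optimal pair corresponds to an admissible $u$, and it has $V(u)\le0$. □

3.4. All upper bounds follow from one moment estimate.

PROPOSITION 7. *For $q>0$ and $\varepsilon>0$,*

$$P\Big(\sum_iM_i^q\le n^{\tau(q)+\varepsilon}\Big)\to1.$$

PROOF. We treat the left endpoints. For the right endpoints, interchange $i$ and $j$ and replace $W$ by $-W$.

Fix a point $s_*$ strictly between $J_-$ and $J_+$, and let $\mathscr F$ be generated by the increments of $W$ to the left of $ns_*$. For $i\in nJ_-$, $j\in nJ_+$ and $0\le l\le L$, let $G_{ij}(l)$ be the event that (9) holds for $|u|\le R^l$. The conditional probability

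$$P_i(l)=P(G_{ij}(l)\mid\mathscr F)$$

does not depend on $j$.

For $l\ge1$ put $t=R^l/\lambda^4$. On $G_{ij}(l)$, both paths $s\mapsto\lambda^{-1}Z_{ij}(\pm\lambda^2s)$ belong to $A(t,-1)$. Hence $P_i(l)$ is bounded by a product of two independent copies of $p_t(-1)$. Theorem 1 and Lemma 4 give, uniformly in $i$,

$$(12)\qquad EP_i(l)^q\le R^{-2l\xi(q)}n^{o(1)},\qquad 0\le l\le L,$$

the case $l=0$ being trivial. By Lemma 6(a), on $\Omega_n$ we have $M_i\le M_i^*$, where $M_i^*$ counts the $j\in\Lambda_i$ for which $G_{ij}(L)$ occurs.

If $q\le1$, the conditional Jensen inequality and (12) yield

$$E(M_i^*)^q\le E\big(\lambda NP_i(L)\big)^q\le N^{q-2\xi(q)}n^{o(1)}.$$

Summation over $i$ and Markov's inequality finish this case.

Now let $q>1$. Put

$$\Pi_i=\max\Big\{1,\max_{0\le l\le L}R^lP_i(l)\Big\}.$$

We claim that, with probability tending to 1,

$$(13)\qquad M_i^*\le\lambda^{L+1}R\,\Pi_i\quad\text{for all }i\in nJ_-.$$

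Fix $i$ and set $y_l=\lambda^lR\Pi_i$. An *$l$-cell* is a set $\Delta=\{\nu R^l,\dots,(\nu+1)R^l-1\}$ with $\nu$ an integer. Let $Y(\Delta)$ count the $j\in\Delta\cap\Lambda_i$ for which $G_{ij}(l)$ occurs. Then $E(Y(\Delta)\mid\mathscr F)\le\Pi_i$. The count of an $(l+1)$-cell is at most the sum of the counts of its $R$ subcells.

Divide these subcells into three classes according to $\nu$ modulo 3. Given $\mathscr F$, the count $Y(\Delta)$ involves only increments within distance $R^l$ of $\Delta$, so counts in one class are conditionally independent. Let $S$ be the sum of $\min\{Y(\Delta)/y_l,1\}$ over a class. Its conditional mean is at most 1. From $e^x\le1+2x$ on $[0,1]$ we get $E(e^S\mid\mathscr F)\le e^2$, and hence

$$P(S>\lambda/3)\le e^{2-\lambda/3}.$$

There are $O(n^2)$ relevant choices of $i$, cell and class. With probability tending to 1, therefore, all the sums $S$ are at most $\lambda/3$. On this event, induction from the trivial bound $Y(\Delta)\le y_0$ for 0-cells shows that every $l$-cell has count at most $y_l$. As $\Lambda_i$ meets at most $\lambda$ of the $L$-cells, (13) follows.

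Since $q-2\xi(q)\ge0$, (12) gives $E\Pi_i^q\le N^{q-2\xi(q)}n^{o(1)}$. The sum of the $q$th powers of the bounds in (13) thus has expectation at most $n^{\tau(q)+2q/(3L)+o(1)}$. Choose $L>2q/(3\varepsilon)$ and apply Markov's inequality. □

3.5. For the lower bounds we use the following lemma twice, once at each end of the interval. Let $T_0,\dots,T_L$ be as in Section 3.2, but now put $T_{L+1}=T_L+\lambda N$. A measurable set of two-sided paths has *scale $l$* if membership depends only on increments within $[T_{l-1},T_l]$ and within $[-T_l,-T_{l-1}]$.

LEMMA 8. *Let $b\ge0$. For $1\le l\le L+1$, let $\mathcal E_l$ have scale $l$ and satisfy $P(W\in\mathcal E_l)\ge R^{-b}$. Among $N$ given consecutive integers, let $Y$ count those $j$ for which $W_j\in\bigcap_l\mathcal E_l$. Then*

$$P\Big(Y\ge\tfrac12R^{-b}N^{(1-b)^+}\Big)\ge\frac1{32L}R^{-1-3b}N^{-(b-1)^+}.$$

PROOF. Write $\pi_l=P(W\in\mathcal E_l)$ and $\pi_*=\prod_l\pi_l$. By independence, $EY=N\pi_*\ge R^{-b}N^{1-b}$.

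Given $j$ and $j'$, possibly equal, choose $l\in\{0,\dots,L-1\}$ with $2T_l\le|j-j'|<2T_{l+1}$. Retain only the conditions of scales $1,\dots,l$ at both points and those of scales $l+3,\dots,L+1$ at $j$. These involve nonoverlapping increments. Indeed, the intervals of radius $T_l$ about $j$ and $j'$ do not overlap, and both lie within $3T_{l+1}$ of $j$. If the last group of conditions is nonempty, then $l+2\le L$ and $3T_{l+1}\le T_{l+2}$, as $R\ge3$.

The probability that both points are counted is consequently at most

$$\frac{\pi_*^2}{\pi_{l+1}^2\pi_{l+2}^2\prod_{m=l+3}^{L+1}\pi_m}\le\pi_*^2R^{b(L-l+3)}.$$

For given $j$ and $l$ there are at most $4T_{l+1}\le8R^{l+1}$ choices of $j'$. Therefore

$$\frac{EY^2}{(EY)^2}\le8R^{1+3b}\sum_{l=0}^{L-1}R^{(b-1)(L-l)}\le8LR^{1+3b}N^{(b-1)^+}.$$

The Paley–Zygmund inequality gives the stated probability for the event $Y\ge EY/2$. On that event $Y\ge\max\{1,\frac12R^{-b}N^{1-b}\}$. □

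PROPOSITION 9. *For $0\le a<\mu$ and $\varepsilon>0$,*

$$P\big(D_n(a)\ge n^{d(a)-\varepsilon}\big)\to1.$$

PROOF. Choose $a'\in(a,\mu)$ and put $\beta=\frac12-\frac34a'\in(0,\frac12)$. The inequality $\tau(q)\ge\mu q$ reads $\xi(q)\le\frac34+(\frac12-\frac34\mu)q$, so $\beta$ satisfies the hypothesis of Lemma 5. Also

$$d(a')=1-\tfrac43I(\beta)>0.$$

We can therefore fix $b$ with $2I(\beta)<b<\frac32$. Take $L$ so large that

$$(14)\qquad \frac4{3L}<a'-a,\qquad \frac{10}L<\frac12-(b-1)^+.$$

*Favourable pairs.* For $l\le L$, the $l$th condition on a one-sided path $z$ is $z^{(l)}\in A(R,K_0+2)$. The $(L+1)$st condition is

$$z(T_L+v)-z(T_L)\ge-N^{1/2}+K_0vN^{-1/2}-c_0v^2N^{-3/2},\qquad 0\le v\le\lambda N.$$

Let $\mathcal S_l$ consist of the two-sided paths $z$ for which both $u\mapsto z(u)$ and $u\mapsto z(-u)$ satisfy the $l$th condition. This set has scale $l$. Call $(i,j)$ *favourable* if $Z_{ij}\in\bigcap_l\mathcal S_l$.

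A favourable pair satisfies (10). For $R\le|u|\le T_L$ this follows from (4), since $R^{1/2}-1\ge\lambda$. At $|u|=T_L$, (4) contains the additional term $N^{1/2}$, which compensates for the $-N^{1/2}$ in the last condition. This gives (10) beyond $T_L$.

*Good indices.* With $B$ a two-sided Brownian motion, put

$$r_l(w)=P(B-w\in\mathcal S_l),\qquad \mathcal E_l=\{w:r_l(w)\ge R^{-2\beta}\}.$$

The set $\mathcal E_l$ has scale $l$. Call $i$ *good* if $W_i\in\bigcap_l\mathcal E_l$.

For $l\le L$, $r_l(W)$ is a product of two independent copies of $p_R(K_0+2)$. Lemma 5 gives $P(W\in\mathcal E_l)\ge R^{-b}$ for large $n$. For the last scale, Brownian scaling gives $Er_{L+1}(W)\ge\eta^2$, where

$$\eta=P\big(B(s)-W(s)\ge-1+K_0s-c_0s^2\text{ for all }s\ge0\big)>0.$$

Hence $P(W\in\mathcal E_{L+1})\ge\eta^2-R^{-2\beta}\ge R^{-b}$ as well.

*One block.* For $\alpha$ in the middle third of $[\alpha_0,\alpha_1]$, the *block* at $\alpha$ consists of $N$ consecutive left indices starting at $\lfloor n\sigma(\alpha)\rfloor$ and $N$ consecutive right indices starting at $\lfloor n(\sigma(\alpha)+\alpha)\rfloor$. By Lemma 8, with probability at least $cR^{-6}N^{-(b-1)^+}$ the block has at least

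$$y=\big\lceil\tfrac12R^{-b}N^{(1-b)^+}\big\rceil$$

good left indices.

Condition on the $\sigma$-field $\mathscr F$ of Section 3.4, and let $i$ be good. The sets $\{w:w-W_i\in\mathcal S_l\}$ are then fixed, have scale $l$, and have Wiener measure at least $R^{-2\beta}$. Apply Lemma 8 to the right indices, with $2\beta<1$ in place of $b$. With conditional probability at least $cR^{-4}$, there are at least

$$\tfrac12R^{-1}N^{1-2\beta}=\tfrac12R^{-1}N^{3a'/2}$$

right indices $j$ in the block for which $(i,j)$ is favourable. In that case call $i$ *successful*.

Let $\zeta$ be the proportion of successful indices among the first $y$ good left indices, with $\zeta=0$ if there are fewer than $y$ of these. Then

$$0\le\zeta\le1,\qquad E\zeta\ge cR^{-10}N^{-(b-1)^+}.$$

*Many blocks.* The variable $\zeta$ involves only increments of $W$ within $2\lambda N$ of $n\sigma(\alpha)$ and of $n(\sigma(\alpha)+\alpha)$. Both $\sigma'$ and $\sigma'+1$ are bounded away from zero. We can therefore choose $m\ge cn/(\lambda N)\ge cN^{1/2}/\lambda$ blocks for which all these neighbourhoods are disjoint. The corresponding $\zeta_1,\dots,\zeta_m$ are independent and identically distributed.

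By (14), $mE\zeta\to\infty$, and the variance of $\sum\zeta_\nu$ is at most its mean. Chebyshev's inequality shows that, with probability tending to 1, the number of successful indices is at least

$$\tfrac12ymE\zeta\ge cN^{3/2-b}R^{-12}/\lambda.$$

*Back to the sample.* For a successful $i$, different favourable pairs $(i,j)$ have different levels. On $\Omega_n$, Lemma 6(b) places the optimal left endpoints of all these levels among the fewer than $2R$ indices $i'$ with $|i'-i|<R$. By (14), one of these satisfies

$$M_{i'}\ge N^{3a'/2}/(4R^2)\ge n^a.$$

Each $i'$ arises from fewer than $2R$ successful indices. With probability tending to 1, therefore,

$$D_n(a)\ge cN^{3/2-b}R^{-13}/\lambda=n^{1-2b/3-26/(3L)+o(1)}.$$

Since $d$ is right continuous at $a$, the exponent exceeds $d(a)-\varepsilon$ if we choose $a'$ close to $a$, then $b$ close to $2I(\beta)$, and then $L$ large. □

PROOF OF THEOREMS 2 AND 3. The bounds on $\theta$ and $\mu$ and the positivity of $d$ were proved in Section 3.2. For every $q>0$,

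$$D_n(a)\le n^{-aq}\sum_iM_i^q,\qquad \max_iM_i\le\Big(\sum_iM_i^q\Big)^{1/q}.$$

Proposition 7 thus gives the upper bounds in (i) and (ii). Proposition 9 gives the lower bounds, since $D_n(a)>0$ implies $\max_iM_i\ge n^a$. Theorem 2 is the case $a=0$.

The upper bound in (iii) is Proposition 7 with $\tau(2)=\frac43$. For the lower bound let $a_*$ be a subgradient of $\tau$ at 2. Convexity gives $a_*\ge\tau(2)-\tau(1)=\frac13$, and monotonicity of $\xi$ gives $a_*\le\frac23$. Hence $d(a_*)=\frac43-2a_*\ge0$, so that $a_*\le\mu$. For $0\le a<a_*$,

$$\sum_iM_i^2\ge n^{2a}D_n(a)=n^{2a+d(a)+o_P(1)},$$

and $2a+d(a)\ge\frac43-2(a_*-a)$. Let $a\uparrow a_*$. □

**4. Comparisons and consequences.**

4.1. Grübel (1988), Section 4.1, suggests combining lengths at different levels to gain efficiency. Consider

$$S_n=\int_{\alpha_0}^{\alpha_1}w(\alpha)\hat H_n(\alpha)\,d\alpha,$$

where $w$ is measurable and lies between two positive constants. Almost surely there are no ties and all optimal pairs are unique. The lengths, and hence $S_n$, are then linear functions of the data in a neighbourhood of the observed sample.

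COROLLARY 10. *Assume* (1).

(a) *The Jacobian of the map from the sample to the vector of lengths at all levels has rank $n^{\theta+o_P(1)}$. Almost surely this rank equals the dimension over $\mathbb Q$ of the span of the numbers $\hat H_n(\alpha)$, $\alpha_0\le\alpha\le\alpha_1$.*

(b) *The gradient of $S_n$ with respect to $(X_1,\dots,X_n)$ has Euclidean norm $n^{-1/3+o_P(1)}$.*

PROOF. (a) Form the graph whose vertices are the $D_n$ endpoints and whose edges are the optimal pairs. Apart from zero columns, the Jacobian is its oriented incidence matrix. The rank is therefore $D_n$ minus the number of components. No vertex is isolated, so the rank lies between $D_n/2$ and $D_n$, and Theorem 2 applies. The second assertion holds because $X_1,\dots,X_n$ are almost surely linearly independent over $\mathbb Q$.

(b) Each level other than the first and last receives a weight between $c/n$ and $C/n$. By (8), with probability tending to 1 no observation is both a left and a right endpoint, so there is no cancellation. Up to a vector of norm $O(1/n)$, the gradient thus has entries with absolute values between $cM_i/n$ and $CM_i/n$. Apply Theorem 3(iii). □

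For comparison, replace $\hat H_n(\alpha)$ by the difference of the order statistics with ranks $\lceil n(\sigma(\alpha)+\alpha)\rceil$ and $\lceil n\sigma(\alpha)\rceil$. The rank is then of order $n$, and the gradient has norm of order $n^{-1/2}$. In Grübel's symmetric setting the two procedures have the same Gaussian limit. Their standard deviations under an infinitesimal independent jitter of the observations nevertheless differ by a factor $n^{1/6+o_P(1)}$.

4.2. Mallein and Miłoś (2018), Theorem 1.1, prove that $p_t=t^{-\gamma+o(1)}$ almost surely for a constant $\gamma>\frac12$. In the picture of Section 3.1, this says that a typical observation has $Np_Np_N'\to0$ and is never used. Counting the exceptions requires the large deviations of $p_t$ and control of the dependence between levels.

Two ideas above have close precedents elsewhere. Defining an exponent for a noninteger number of paths through moments of a conditional probability is familiar from Brownian intersection exponents [Lawler and Werner (1999)]. The minimum over fractional moments in the formula for $\theta$ parallels the survival rate of a subcritical branching process in a random environment [Dekking (1988)].

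4.3. If (1) holds for all $\alpha\in(0,1)$, then only $o_P(n)$ observations are an endpoint of a shortest interval containing $k$ points for any $2\le k\le n$. Indeed, the values of $k$ omitted above contribute at most $2(\alpha_0+1-\alpha_1)n+O(1)$ endpoints, and $\alpha_0$ and $1-\alpha_1$ can be taken arbitrarily small.

Condition (1) requires that both ends of the interval can move and that the density has nonzero slope at each. Our results therefore do not cover the uniform distribution, or the shifted exponential family of Grübel's Section 4.3. The factors $n^{o_P(1)}$ also remain undetermined.
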